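# More edges can hurt: finite-width theory of an untrained graph neural network in graph partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact detectability limit is derived for the untrained tanh graph neural network of Kawamoto, Tsubaki, and Obuchi when its width $D$ is proportional to the average degree $c$. The graph is a symmetric two-group stochastic block model on $N$ vertices, where $c=o(N)$ grows faster than every power of $\log N$. The input is nearly constant, and k-means is applied to the activations at a layer chosen without labels, within polylogarithmic depth. For $D/c$ below a constant $\alpha^*\approx3.2$, the limit is an explicit function of $D/c$, and across it the overlap jumps from chance to that of the spectral method. The limit tends to the information-theoretic one as $D/c\uparrow\alpha^*$, while the required signal-to-noise ratio grows exponentially in $c/D$. Consequently, adding edges at a fixed width and a fixed strength of the group structure can destroy detection. For small $D/c$ and superlogarithmic depth, the failure extends to inputs with a nonvanishing mean activation, even if they contain the planted labels.

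## 1 Introduction

A graph neural network (GNN) can partition a graph without being trained. Kawamoto, Tsubaki, and Obuchi [1] demonstrated this for a minimal architecture on the stochastic block model (SBM), and estimated its detectability limit by a mean-field theory. In their phase diagram, the detectable region expands with the average degree $c$. This is expected, because every edge is further evidence about the groups. The width $D$ is assumed to be large and does not appear in the diagram.

Any given network, however, has a definite width. Does it continue to benefit as edges are added? And is a narrow network always worse than the mean-field estimate?

We show that the answer to both questions is no. The pre-activations are of order $c$, so only about $D/c$ units per layer are unsaturated. When $D/c$ is of order one, the gain of a layer therefore stays random, however large $D$ is. Detection is governed by the mean of the logarithm of this gain, whereas the mean-field theory uses its mean square.

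We prove the resulting limit for $D/c\to\alpha<\alpha^*\approx3.2$, with superpolylogarithmic degree $c=o(N)$, a nearly constant input, and at most polylogarithmic depth. Below the limit, k-means on the activations fails at any prescribed layer. Above it, k-means succeeds at a layer selected by a simple stopping rule. For small $\alpha$ and superlogarithmic depth, we also prove the failure for general inputs with a nonvanishing mean activation. The architecture and the weight distribution are exactly those of [1].

We first define the network and place the problem among earlier analyses. The proofs are given in the appendices.

## 2 The network and its relationship to other analyses

Let $A$ be the adjacency matrix of a graph with $N$ vertices. The state $X^t=[x^t_{i\mu}]\in\mathbb R^{N\times D}$ obeys

$$X^{t+1}=AY^tW^t,\qquad Y^t=\phi(X^t),\qquad \phi=\tanh, \tag{1}$$

where all the $W^t_{\nu\mu}$ are independent $\mathcal N(0,1/D)$ variables. Except in Theorem 2, the vertices receive a common input with a small perturbation,

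$$x^0_{i\mu}=1+N^{-3}G_{i\mu},\qquad G_{i\mu}\sim\mathcal N(0,1)\ \text{independently}. \tag{2}$$

As in Appendix B of [1], the groups are read out by applying k-means with two clusters to the rows of $Y^t$. By k-means we mean a global optimum of its objective. The *overlap* is the fraction of correctly classified vertices, maximized over the two namings of the clusters.

Let $m^t$ be the average row of $Y^t$, and let $Z^t=Y^t-\mathbf 1m^t$. For a matrix with $N$ rows, write $\|Z\|_N=\|Z\|_F/\sqrt N$. We fix $K\ge2$, set $T=\lceil(\log N)^K\rceil$, and read out at layer $\min(\tau,T)$, where

$$\tau=\min\{t\ge1:\ \|Z^t\|_N>c^{-1/3}\}. \tag{3}$$

This rule uses neither the labels nor the strength of the group structure.

The theory in [1] resembles the infinite-width theory of signal propagation [2]. In that limit, Epping et al. [3] found that large weights prevent oversmoothing, i.e., the collapse of all vertices onto one feature vector. Oono and Suzuki [4] prove oversmoothing when the operator norms of the layers are small. The collapse found below has a different cause: it occurs although these norms are of order $\sqrt c$ or more. Sharp results on block models such as [5, 6, 7] concern linear propagation or prescribed message-passing rules with informative vertex attributes.

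Several ideas in our analysis come from elsewhere. Splitting a stability exponent into a graph eigenvalue and a one-vertex exponent is the master stability method [8]. The reduction of a Gaussian matrix product to a scalar random walk goes back to [9]. Caesar [10] uses this walk for fully connected networks and expands its drift in $1/D$; the drift that we need lies outside the range of that expansion. Philipp [11] observed that typical gradients vanish in finite tanh networks with large weights, although their mean explodes.

On the SBM, no state with identical nonzero features is invariant, because the degrees fluctuate. Moreover, these fluctuations initially exceed the group signal by a polynomial factor. We control them by a leave-one-out argument in the spirit of [12]. We show that the signal escapes by adapting the two-trajectory coupling of [13].

## 3 Finite-width theory of the detectability limit

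### 3.1 Stochastic block model and the mean-field estimate

Let $\sigma\in\{\pm1\}^N$ describe two groups of equal size. Distinct vertices $i,j$ are connected independently with probability $(c+\theta\sqrt c\,\sigma_i\sigma_j)/N$. In terms of the ratio $\epsilon=\rho_{\rm out}/\rho_{\rm in}$ of the two probabilities,

$$\theta=\sqrt c\,\frac{1-\epsilon}{1+\epsilon}.$$

Throughout the paper, $\theta\ge0$ is fixed and $N\to\infty$ with

$$\frac{\log c}{\log\log N}\to\infty,\qquad \frac cN\to0,\qquad \frac Dc\to\alpha\in(0,\infty). \tag{4}$$

In particular, $1\ll D\ll N$, as assumed in [1].

The information-theoretic limit is $\theta=1$ [14]. Above it, the spectral method has overlap $\Phi(\sqrt{\theta^2-1})$, where $\Phi$ is the standard normal distribution function [15].

The mean-field estimate is obtained by linearizing Eq. (7) of [1] around $C_{11}=C_{12}$. Each layer then multiplies the covariance gap $C_{11}-C_{12}$ by $\theta^2c\,\mathbb E\phi'(x)^2$, where $x\sim\mathcal N(0,C_{11})$ and $C_{11}/c^2\to1$. At large degree, this gives

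$$\theta_{\rm MF}^2=\frac{3\sqrt{2\pi}}4\approx1.88 .$$

### 3.2 Lyapunov exponent of the unsaturated units

Let $\mathcal P_\alpha$ be a Poisson process on $\mathbb R$ with intensity $\alpha/\sqrt{2\pi}$. Its points represent the pre-activations of order one in a layer. Give them independent standard Gaussian marks $h_u$, and define

$$S_\alpha=\frac1\alpha\sum_{u\in\mathcal P_\alpha}h_u^2\operatorname{sech}^4u,\qquad \gamma(\alpha)=\frac12\,\mathbb E\log S_\alpha . \tag{5}$$

Note that $\mathbb ES_\alpha=\theta_{\rm MF}^{-2}$ for every $\alpha$.

**Lemma 1.** *The function $\gamma$ is continuous and strictly increasing, and tends to $-\log\theta_{\rm MF}$ as $\alpha\to\infty$. As $\alpha\to0$,*

$$\gamma(\alpha)=-\frac{\sqrt{2\pi}}\alpha+\frac12\log\frac1\alpha+O(1). \tag{6}$$

Because $\theta_{\rm MF}<2$, there is a unique $\alpha^*$ with $\gamma(\alpha^*)=-\log2$. A rough quadrature gives $\alpha^*\approx3.2$; the proofs do not use this value. For $\alpha<\alpha^*$, define $\theta_c(\alpha)>1$ by

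$$\theta_c+\frac1{\theta_c}=e^{-\gamma(\alpha)}. \tag{7}$$

### 3.3 Exact detectability limit

**Theorem 1.** *Assume (4) with $\alpha<\alpha^*$, and take the input (2).*

*(a) If $\theta<\theta_c(\alpha)$, then $\tau>T$ with probability tending to one. At any prescribed layer $t=t_N$ with $1\le t\le T$, the overlap converges in probability to $1/2$.*

*(b) If $\theta>\theta_c(\alpha)$, then $\tau=O(\log N)$ with probability tending to one, and the overlap at layer $\tau$ converges in probability to $\Phi(\sqrt{\theta^2-1})$. For some $\kappa>0$, the same holds uniformly over the $\kappa\log c$ layers preceding $\tau$.*

If $c\ge N^\delta$ for some $\delta>0$, the last assertion implies that some prescribed layer succeeds with probability bounded away from zero. For such degrees, $\theta_c$ is therefore also the limit for a readout at a fixed depth.

When $\alpha$ is small, the failure does not depend on the special input.

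**Theorem 2.** *There is an absolute constant $\alpha_0\in(0,\alpha^*)$ with the following property. Assume (4) with $\alpha<\alpha_0$ and $\theta<\theta_c(\alpha)$. Let $X^0$ be independent of the weights, with $\|m^0\|^2/D$ bounded away from zero with probability tending to one. Then the overlap converges in probability to $1/2$ at any prescribed layer $t\le T$ with $t/\log N\to\infty$.*

The hypothesis covers independent uniform entries on $[0,1]$. It also allows the input to depend on the graph and on the planted labels.

## 4 Phase diagram at a fixed width

By Lemma 1, $\theta_c$ decreases continuously from $\infty$ to $1$ on $(0,\alpha^*)$. Thus, in the setting of Theorem 1, an untrained network with $D/c$ slightly below $\alpha^*$ outperforms the mean-field estimate and comes arbitrarily close to the information-theoretic limit. At the other end of the interval, Eq. (6) gives

$$\theta_c(\alpha)^2\asymp\alpha\,e^{2\sqrt{2\pi}/\alpha}\qquad(\alpha\to0).$$

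Now keep $D$ and $\epsilon$ the same and vary $c=D/\alpha$. The quantity

$$\beta=D\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2=\alpha\theta^2$$

does not change. The signal-to-noise ratio $\theta^2$ grows linearly in $c$, but the required ratio grows exponentially. Since $\alpha\theta_c(\alpha)^2$ tends to $\alpha^*$ as $\alpha\uparrow\alpha^*$ and to infinity as $\alpha\downarrow0$, we obtain the following.

**Corollary.** *In the setting of Theorem 1, fix $\beta>\alpha^*$. There are constants $0<\alpha_1<\alpha_2<\alpha^*$ such that the network detects the groups at degree $c=D/\alpha$ for every fixed $\alpha\in(\alpha_2,\alpha^*)$, and performs at chance for every fixed $\alpha<\alpha_1$.*

The denser graph can be obtained from the sparser one by adding edges. As $\alpha\downarrow0$, the overlap of the spectral method on that graph tends to one.

## 5 Discussion

For this architecture, the width that matters is $D/c$. A small difference between vertices grows at the rate $\log2+\gamma$ at the edge of the bulk spectrum, and at the rate $\log(\theta+1/\theta)+\gamma$ along the informative eigenvector. At $\alpha^*$, the randomness of the gain makes the first rate vanish, so that any outlying eigenvalue is amplified. In narrower networks, it suppresses the signal as well, and the features then describe only the degree fluctuations.

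The theorems leave open bounded degrees and the range $\alpha\ge\alpha^*$. The experiments of [1] lie there and are not contradicted by our results. We have also not proved success at layers after $\tau$, or from a random input of order one. The effect relies on the saturation produced by the unnormalized adjacency matrix, so it should not be assumed for normalized architectures.

## A Properties of the random graph and the random weights

We write "w.h.p." for "with probability tending to one". The letter $P$ denotes a power of $\log N$. Its exponent may change from line to line, but depends only on $\alpha,\theta,K$. By (4), $Pc^{-\delta}\to0$ for every $\delta>0$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$.

Feature vectors are rows. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the largest absolute entry. The letter $g$ denotes a standard Gaussian variable. We set

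$$r=c^{-1/3},\qquad \lambda=\begin{cases}\theta+1/\theta&(\theta>1),\\ 2&(\theta\le1),\end{cases}\qquad \Gamma=\log\lambda+\gamma(\alpha).$$

For $\alpha<\alpha^*$, the sign of $\Gamma$ is that of $\theta-\theta_c$. In the proofs of the theorems, we fix $\eta>0$ with $5\eta<\min(|\Gamma|,-\gamma-\log2)$.

### A.1 Proof of Lemma 1

The smallest modulus $\xi$ of a point of $\mathcal P_\alpha$ is exponential with mean $\sqrt{2\pi}/(2\alpha)$. Let $h$ be the mark of that point. From $e^{-4|u|}\le\operatorname{sech}^4u\le16e^{-4|u|}$, we have

$$S_\alpha\ge\alpha^{-1}h^2e^{-4\xi},\qquad \mathbb E[S_\alpha\mid\xi]\le16\alpha^{-1}(1+\alpha)e^{-4\xi}.$$

These bounds and Jensen's inequality give the integrability of $\log S_\alpha$ and Eq. (6).

By superposing Poisson processes, we can realize $\alpha S_\alpha$ as a process in $\alpha$ with stationary independent increments. Hence $\mathbb E[S_{\alpha'}\mid S_\alpha]=S_\alpha$ for $\alpha'<\alpha$. The two variables have different variances, so Jensen's inequality gives $\gamma(\alpha')<\gamma(\alpha)$.

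Furthermore, $\log S_\alpha\ge\mathbb E[\log S_{\alpha'}\mid S_\alpha]$ and $\mathbb ES_\alpha$ is constant. Thus $\log S_\alpha$ is uniformly integrable over $\alpha\ge\alpha'$. Continuity follows, and the law of large numbers gives the limit at infinity. ∎

### A.2 Spectrum of the graph

Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$, and define

$$H=\frac A{\sqrt c}-\frac{\sqrt c}N\mathbf 1\mathbf 1^\top-\frac\theta N\sigma\sigma^\top,\qquad f=\Pi H\mathbf 1,$$

$$M=\Pi H\Pi+\frac\theta N\sigma\sigma^\top,\qquad \tilde M=\frac{A\Pi}{\sqrt c}=M+\frac{\mathbf 1f^\top}N .$$

The entries of $H$ above the diagonal are independent, centered, and bounded by $c^{-1/2}$, with variances $(1+o(1))/N$. Its diagonal is a constant of size $o(c^{-1/2})$.

We use two known results on such matrices, both valid under (4).

- By [16], $\|H\|\le2+o(1)$. Convex concentration makes the exceptional probabilities summable.
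- Let $p_0=1$, $p_1=x$, and $p_{k+1}=xp_k-p_{k-1}$. For $y\in\{\mathbf 1,\sigma\}$ and fixed $k$, the empirical law of the rows of $(\sigma,p_1(H)y,\dots,p_k(H)y)$ converges in the Wasserstein distance $W_2$. The limit consists of a uniform sign $s$ and $k$ standard Gaussians, all independent. This is Theorem 2.4 of [17] with linear update functions.

**Lemma 2.** *The following hold w.h.p.*

*(i) $\|H\mathbf 1\|_\infty\le P$ and $\|f\|_N\to1$.*

*(ii) For fixed $k$, the rows of $(\sigma,f,Mf,\dots,M^kf)$ converge in $W_2$ to $s$ and an independent centered Gaussian vector.*

*(iii) If $\theta\le1$, then $\|M\|\le2+o(1)$. If $\theta>1$, then $M$ has an eigenvalue $\lambda_N\to\lambda$ with eigenvector $v\perp\mathbf 1$, $\|v\|_N=1$, and has norm at most $2+o(1)$ on $v^\perp$. Moreover, $f^\top v/N\to0$, and the pairs $(\sigma_i,\theta v_i)$ converge in $W_2$ to $(s,\sqrt{\theta^2-1}\,s+g)$.*

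*Proof.* Part (i) follows from Bernstein's inequality and the second result above. That result also shows that $p_j(H)\mathbf 1$ is asymptotically orthogonal to $\mathbf 1$ and $\sigma$ for $j\ge1$. By induction, $M^kf$ is a fixed linear combination of $p_1(H)\mathbf 1,\dots,p_{k+1}(H)\mathbf 1$, up to $o(1)$ in $\|\cdot\|_N$. This proves (ii).

For $\theta>1$, the series

$$\tilde v=\sum_{k\ge0}\theta^{-k}p_k(H)\sigma=\theta(\lambda-H)^{-1}\sigma$$

converges geometrically. Its entries converge, jointly with $\sigma$, to $s+g/\sqrt{\theta^2-1}$. Therefore $\sigma^\top\tilde v/N\to1$ and $\mathbf 1^\top\tilde v/N\to0$. Since $H\tilde v=\lambda\tilde v-\theta\sigma$, we obtain $f^\top\tilde v/N\to0$ and $\|M\tilde v-\lambda\tilde v\|_N\to0$. By interlacing, at most one eigenvalue of $M$ exceeds $\|H\|$ in modulus. This proves (iii) for $\theta>1$.

For $\theta\le1$, apply the same argument to the larger matrix $\Pi H\Pi+\theta'\sigma\sigma^\top/N$ and let $\theta'\downarrow1$. ∎

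### A.3 A representation of the weights

For $t\ge1$, let $u^{t+1}\in\mathbb R^{1\times D}$ have $\mathcal N(0,c^2)$ entries, and let $V^t\in\mathbb R^{D\times D}$ have $\mathcal N(0,c/D)$ entries. All these entries are independent of each other, of the graph, of the input, and of $W^0$. With $\hat m=m^t/\|m^t\|$, we construct the weights as

$$\hat V^t:=\sqrt c\,W^t=\frac{\hat m^\top u^{t+1}}{\sqrt{cD}}+(I-\hat m^\top\hat m)V^t. \tag{8}$$

Given the past, $W^t$ has independent $\mathcal N(0,1/D)$ entries. Thus the law of the network is unchanged. With $q_t=\|m^t\|/\sqrt D$, Eq. (1) becomes

$$X^{t+1}=q_t\Big(\mathbf 1+\frac{H\mathbf 1}{\sqrt c}\Big)u^{t+1}+\tilde MZ^t\hat V^t. \tag{9}$$

For the input (2), we put $u^1=c\tanh(1)\,\mathbf 1^\top W^0$. Then w.h.p. $X^1=(\mathbf 1+H\mathbf 1/\sqrt c)u^1+O(PN^{-3/2})$ entrywise.

The *active* units of layer $t$ are $U_t=\{\mu:|u^t_\mu|\le(\log N)^2\}$. W.h.p., for all $t\le T+1$, we have $|U_t|\le P$, and all entries of $V^t$, $\hat V^t$, $u^t/c$, and $\operatorname{sign}(u^t)V^t/\sqrt c$ are at most $P$ in modulus. These bounds follow from Markov's inequality and Gaussian tails.

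Call layer $t$ *synchronized* if $|x^t_{i\mu}-u^t_\mu|\le r^{1/3}(1+|u^t_\mu|)$ for all $i,\mu$. In such a layer, each inactive column of $Y^t$ equals $\operatorname{sign}(u^t_\mu)\mathbf 1$ up to a negligible error. In particular, $\|m^tV^t\|_\infty\le P\sqrt c$. Together with Eq. (8), this gives

$$q_t=1-O(P/c),\qquad \hat V^t=V^t+O(P/\sqrt c)\quad\text{on }U_t\times U_{t+1}. \tag{10}$$

We will also run two networks with the same $(u^{t+1},V^t)$. If their mean rows $m,m'$ satisfy $q,q'\ge1/2$, then $\|\hat m-\hat m'\|\le4\|m-m'\|/\sqrt D$. Hence, for every column $\mu$,

$$|q-q'|\le\frac{\|m-m'\|}{\sqrt D},\qquad \|(\hat V-\hat V')_{\cdot\mu}\|\le P\|m-m'\|. \tag{11}$$

### A.4 Random walk of the gains

Let $z_t$ be unit vectors, each determined before $(u^{t+1},V^t)$ is drawn, and put $\ell_t=\|z_tV^t\operatorname{diag}\phi'(u^{t+1})\|$. By rotation invariance, the $\ell_t^2$ are independent copies of

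$$\bar S=\frac cD\sum_{\mu=1}^Dh_\mu^2\operatorname{sech}^4u_\mu ,$$

where $h_\mu\sim\mathcal N(0,1)$ and $u_\mu\sim\mathcal N(0,c^2)$.

The points $u_\mu$ converge to $\mathcal P_\alpha$, and distant points contribute little to the mean of $\bar S$. Thus $\bar S\to S_\alpha$ in law. Moreover, $\mathbb E\bar S\le1$ and $\mathbb P(\min_\mu|u_\mu|>x)\le e^{-\sqrt{2/\pi}\,xD/c}$. The lower bound used in Section A.1 then shows that $|\log\bar S|$ has a uniformly bounded exponential moment.

It follows that $\mathbb E\log\ell_t\to\gamma$. By Chernoff's bound, there is $p>0$ such that, for large $N$ and all $s,k\geq1$ and $x\ge0$,

$$\mathbb P\Big(\Big|\sum_{j=s}^{s+k-1}\log\ell_j-k\gamma\Big|>\eta k+x\Big)\le2e^{-px}. \tag{12}$$

Taking $x$ to be a large multiple of $\log\log N$, we find that w.h.p.

$$P^{-1}e^{(\gamma-\eta)(t-s)}\le\ell_s\cdots\ell_{t-1}\le Pe^{(\gamma+\eta)(t-s)}\qquad(1\le s\le t\le T+1). \tag{13}$$

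Let $J_t$ be the $U_t\times U_{t+1}$ block of $V^t\operatorname{diag}\phi'(u^{t+1})$. If $z_t$ is supported on $U_t$, then $\|z_tJ_t\|\le\ell_t$, and the difference is negligible. Apply (12) to the normalized successive images of each coordinate vector in $U_s$. A union bound gives, w.h.p.,

$$\|J_s\cdots J_{t-1}\|\le Pe^{(\gamma+\eta)(t-s)}\qquad(1\le s\le t\le T+1). \tag{14}$$

## B Derivation of the detectability limit

This appendix proves Theorem 1. The matrices of a synchronized layer are restricted to its active columns, which causes only negligible errors.

### B.1 Entrywise control of the state

**Lemma 3.** *W.h.p., for every $1\le t\le T$ with $t<\tau$,*

$$\|\tilde MZ^t\|_\infty\le Pr,\qquad |x^{t+1}_{i\mu}-u^{t+1}_\mu|\le Pr(1+|u^{t+1}_\mu|)\quad\text{for all }i,\mu .$$

*Proof.* We have $\tilde MZ^t=HZ^t+\theta\sigma k_t$, where $k_t=\sigma^\top Z^t/N$. The second term carries the possible instability, so we treat it as an external parameter.

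Let $\omega$ list the scalars $q_t$, the active entries of $k_t$, and the $U_t\times U_{t+1}$ blocks of $\hat V^t$, for $t\le T$. Round its at most $P$ entries to the grid $N^{-3}\mathbb Z\cap[-N,N]$. Given the vectors $u^t$, the rounded list has at most $e^P$ possible values.

Let $H^{(i)}$ be $H$ with row and column $i$ set to zero. For each $i$ and each grid value of $\omega$, define on the active columns

$$X^{(i),t+1}=q_t\Big(\mathbf 1+\frac{H^{(i)}\mathbf 1}{\sqrt c}\Big)u^{t+1}+\big(H^{(i)}Z^{(i),t}+\theta\sigma k_t\big)\hat V^t,\qquad Z^{(i),t}=\Pi\phi(X^{(i),t}),$$

starting from $X^{(i),1}=(\mathbf 1+H^{(i)}\mathbf 1/\sqrt c)u^1$. The matrices $Z^{(i),t}$ are independent of the row $H_i$, and their entries are bounded by $2$. Bernstein's inequality and a union bound give, w.h.p. for all $i,t,\omega$,

$$\|H_iZ^{(i),t}\|\le P\big(\|Z^{(i),t}\|_N+c^{-1/2}\big). \tag{15}$$

Now take the rounded true value of $\omega$, and let $\Delta^t=Z^t-Z^{(i),t}$. Layer 1 is synchronized, and $\|\Delta^1\|_F\le P/\sqrt c$. Suppose that $t<\tau$, and that every layer $s\le t$ is synchronized with $\|\Delta^s\|_F\le\sqrt r$ for all $i$. Then $\|Z^{(i),s}\|_N\le2r$, so (15) gives

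$$\|H_iZ^s\|\le Pr+3\|\Delta^s\|_F. \tag{16}$$

Since $\|k_s\|\le r$, Eq. (9) shows that $|x^{s+1}_{j\mu}-u^{s+1}_\mu|\le P\sqrt r\,(1+|u^{s+1}_\mu|)$ for all $j,\mu$. In particular, layer $s+1$ is synchronized.

Row $i$ of $X^{(i),s}$ is $u^s+O(Pr)$, and $\|X^{(i),s}-\mathbf 1u^s\|_N\le Pr$. Hence row $i$ of $Z^{(i),s}$ has norm at most $Pr$. Together with (15), this gives $\|(H-H^{(i)})Z^{(i),s}\|_F\le Pr$. We also have $\|(H-H^{(i)})\mathbf 1\|\le P$. Therefore, in Frobenius norm,

$$X^{s+1}-X^{(i),s+1}=H\Delta^s\hat V^s+O(Pr).$$

This difference has Frobenius norm at most $P\sqrt r$, and both matrices are entrywise within $P\sqrt r$ of $\mathbf 1u^{s+1}$. The mean value theorem and (10) yield, again in Frobenius norm,

$$\Delta^{s+1}=\Pi H\Delta^sJ_s+O(Pr).$$

Iterating this relation and using (14), we obtain

$$\|\Delta^{t+1}\|_F\le Pr\sum_{k\ge0}\big(2e^{\gamma+2\eta}\big)^k\le Pr.$$

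The series converges because $\alpha<\alpha^*$. Since $Pr\le\sqrt r$, the induction closes. Substituting the improved bound into (16) and (9) proves the lemma. ∎

Let $w_t$ be the row with entries $u^t_\mu\phi'(u^t_\mu)$, $\mu\in U_t$. By Lemma 3 and (10), we can expand $\phi$ around $u^{t+1}$ in Eq. (9). For $t<\tau$ and $t\le T$,

$$Z^{t+1}=MZ^tJ_t+c^{-1/2}fw_{t+1}+O(Pr^2), \tag{17}$$

and similarly $Z^1=c^{-1/2}fw_1+O(Pr^2)$. From here on, errors in matrices are measured in $\|\cdot\|_N$. Note that $Pr^2=o(c^{-1/2})$.

### B.2 Below the limit

Suppose that $\Gamma<0$. Equations (14) and (17) give $\|Z^t\|_N\le P/\sqrt c<r$ for $t\le\min(\tau,T)$. Thus $\tau>T$, and

$$\sqrt c\,Z^t=L^t+o(1),\qquad L^t=\sum_{k=0}^{t-1}(M^kf)\,w_{t-k}J_{t-k}\cdots J_{t-1}. \tag{18}$$

Fix the layer $t$. We have $\mathbb E\|w_s\|^2=O(1)$. By (12) with $x=\eta k$, the $k$th term of $L^t$ has norm at most $2e^{(\Gamma+4\eta)k}$, except with a probability exponentially small in $k$. The tail $k>k_0$ is therefore small in probability when $k_0$ is large, uniformly in $N$. The coefficient vectors of the remaining terms are bounded in probability.

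Lemma 2(ii) now gives the following, uniformly over unit vectors $n$. The empirical law of $(\sigma_i,\sqrt c\,\langle Z^t_i,n\rangle)$ is, in probability, within $o(1)$ in $W_2$ of the law of $(s,\varsigma(n)g)$. Here $s$ and $g$ are independent, and $\varsigma(n)$ is the empirical standard deviation in direction $n$.

We next find a direction in which $\varsigma$ is not small. Let $\mu$ minimize $|u^t_\mu|$. This minimum is bounded away from zero and infinity in probability. Given $u^t$ and the earlier layers, $f^\top L^t_{\cdot\mu}/N$ is a possibly degenerate Gaussian with mean $\|f\|_N^2u^t_\mu\phi'(u^t_\mu)$. A Gaussian with mean $b\ne0$ lies in $[-\delta|b|,\delta|b|]$ with probability $O(\delta)$, whatever its variance. Hence $\varsigma$ is bounded below in probability in the coordinate direction $\mu$.

Splitting by the sign of that coordinate gives a between-cluster variance that is bounded below in probability. The k-means partition maximizes this variance. It is a threshold along the direction $n$ joining its centroids, and $\varsigma(n)^2$ is at least its between-cluster variance. Thus, in both planted groups, the projections on $n$ approach the same nondegenerate Gaussian law. Every threshold then has overlap $1/2+o(1)$. This proves (a).

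### B.3 Escape above the limit

Suppose that $\Gamma>0$. Given the graph, $\zeta=v^\top G_{\cdot1}/\sqrt N$ is a standard Gaussian, independent of the remaining components of $G$. Construct a second network, marked by primes, by replacing $\zeta$ with an independent copy $\zeta'$. Keep the graph, the rest of $G$, the matrix $W^0$, and all $(u^{t+1},V^t)$. The two stopping times are conditionally independent and identically distributed, so

$$\mathbb P(\tau>t)^2\le\mathbb P(\tau>t,\ \tau'>t). \tag{19}$$

In this subsection, let $\Delta^t=Y^t-Y'^t$ and $a_t=v^\top\Delta^t/N$. Expanding the first layer gives

$$\Delta^1=b\,\big[\tilde Mv\,z+O(Pr)\big],\qquad b=\phi'(1)N^{-7/2}(\zeta-\zeta'),\qquad z_\mu=\sqrt c\,W^0_{1\mu}\phi'(u^1_\mu).$$

Given $u^1$, the variable $\sqrt c\,W^0_{1\mu}$ is Gaussian with variance tending to $1/\alpha$. Choosing $\mu$ with the smallest $|u^1_\mu|$, we see that $\|z\|\ge1/P$ w.h.p. Therefore $\|a_1\|\ge N^{-4}$ and $\|\Delta^1\|_N\le P\|a_1\|$ w.h.p.

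For $t<\min(\tau,\tau')$, subtract the two copies of Eq. (9). Lemma 3, Eqs. (10) and (11), and $\|m^t-m'^t\|\le\|\Delta^t\|_N$ give

$$\Delta^{t+1}=\tilde M\Delta^tJ_t+E_t,\qquad \|E_t\|_N\le Pr\|\Delta^t\|_N+\text{negligible}. \tag{20}$$

Assume inductively that $\|\Delta^s\|_N\le r^{-1/2}\|a_s\|$ and $\|a_s\|\ge N^{-5}$ for all $s\le t$. Then $\|E_s\|_N\le P\sqrt r\,\|a_s\|$. Apply Section A.4 with $z_s=a_s/\|a_s\|$. Since $\ell_s\ge1/P$, projecting (20) on $v$ yields

$$\|a_{s+1}\|=\lambda_N\ell_s\|a_s\|\big(1+O(P\sqrt r)\big).$$

As $TP\sqrt r\to0$, Eq. (13) implies

$$\|a_{t+1}\|\ge P^{-1}e^{(\Gamma-2\eta)(t+1-s)}\|a_s\|\qquad(s\le t). \tag{21}$$

The bulk part $B^s=\Pi\Delta^s-va_s$ obeys $B^{s+1}=MB^sJ_s+O(\|E_s\|_N)$. Lemma 2(iii) and (14) give $\|B^t\|_N\le P\max_{s\le t}\|a_s\|$. By (20) and (21),

$$\|\Delta^{t+1}\|_N\le P\big(\|a_t\|+\|B^t\|_N\big)\le P\|a_{t+1}\|.$$

Equation (21) with $s=1$ also gives $\|a_{t+1}\|\ge N^{-5}$, so the induction closes.

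Thus $\|a_t\|$ grows exponentially from $N^{-4}$ for as long as neither network has stopped. During that time, however, $\|a_t\|\le2r$. Hence $\min(\tau,\tau')\le C\log N$ w.h.p. for a constant $C$, and (19) gives $\tau\le C\log N$ w.h.p.

### B.4 K-means classification above the limit

Return to a single network, and write $Z^t=va_t+B^t$ with $v^\top B^t=0$. Equations (14) and (17) give $\|B^t\|_N\le P/\sqrt c$ for $t\le\tau$. Since $\|Z^\tau\|_N>r$, they also give

$$\frac r2\le\|a_\tau\|\le Pe^{(\Gamma+2\eta)(\tau-t)}\big(\|a_t\|+c^{-1/2}\big).$$

If $\tau-t\le(\log c)/(24\Gamma)$, it follows that $\|a_t\|\ge c^{-5/12}/P$. This bound fails at $t=1$, so the whole window lies after the first layer. Uniformly in the window, $Z^t/\|a_t\|=ve+o(1)$ for a unit row vector $e$.

Splitting by the sign of $v_i$ gives a between-cluster variance bounded away from zero. As in Section B.2, the direction joining the k-means centroids therefore has a component along $e$ that is bounded away from zero. So the k-means partition agrees with a threshold on $v_i$, apart from $o(N)$ vertices. By Lemma 2(iii), every limit point of the threshold on $\theta v_i$ is an optimal threshold for $\xi=bs+g$, where now $b=\sqrt{\theta^2-1}$.

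The optimal threshold is zero (cf. [18]), as the following short argument shows. The variable $R=|\xi|$ has a density proportional to $e^{-x^2/2}\cosh bx$. Its negative logarithmic derivative $\psi(x)=x-b\tanh bx$ is convex on $[0,\infty)$, with $\psi(0)=0$. The hazard rate of $R$ satisfies

$$h(x)=\mathbb E[\psi(R)\mid R>x],\qquad h'=h(h-\psi).$$

If $\psi(x)\le0$, then $h(x)\ge\psi(x)$ trivially. Otherwise $\psi$ increases beyond $x$, and again $h(x)\ge\psi(x)$. Thus $h$ is nondecreasing.

An optimal threshold is the midpoint of the two centroids. For a threshold $x>0$, this condition reads

$$x=\mathbb P(R\le x)\,\mathbb E[R-x\mid R>x].$$

The first factor is less than $xh(x)$ and the second is at most $1/h(x)$, which is a contradiction. Negative thresholds are excluded by symmetry. The threshold zero has overlap $\Phi(b)$, which proves (b). ∎

## C General inputs

This appendix proves Theorem 2. Let $Y^t$ be the network with the given input, and let $Y^{\circ t}$ be the network with the input (2). Run both with the same $(u^{t+1},V^t)$ for $t\ge1$, and put $\Delta^t=Y^t-Y^{\circ t}$, keeping all $D$ columns. It suffices to prove that $\|\Delta^t\|_N=o(c^{-1/2})$ in probability. Equation (18) then holds for $Y^t$, and the rest of Section B.2 applies.

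We condition on the inputs and on a graph satisfying Lemma 2. We set the quantities below to zero from the first layer at which one of the following fails: the bounds on the weights in Section A.3, Lemma 3 for $Y^\circ$, or the bound $e_t\le D^{1/3}$ proved next. W.h.p., this does not happen by layer $T$.

For $|x-u|\le\delta(1+|u|)$ with $\delta\le1/4$, we have

$$|\phi(x+\xi+\xi')-\phi(x)-\phi'(u)\xi|\le C\,\frac{|\xi'|+\xi^2+\delta|\xi|}{1+|u|} \tag{22}$$

with an absolute constant $C$. To see this, first note that $|\phi(x+y)-\phi(x)|\le C|y|/(1+|x|)$. This follows from the decay of $\phi'$ when $|y|\le|x|/2$, and from the bound $\min(2,|y|)$ otherwise. It proves (22) directly for $|\xi|>1$. For $|\xi|\le1$, use it to remove $\xi'$ and then apply Taylor's theorem.

### C.1 Bounded spread

For the general input, put $u^1=c\sqrt D\,\hat m^0W^0$, so that (9) also holds at $t=0$. Let $e_t=\|Y^t-\mathbf 1\operatorname{sign}u^t\|_N$.

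If $\xi$ and $u$ are centered and jointly Gaussian, then $\xi/u$ is a shifted Cauchy variable. This gives $\mathbb E\min(1,\xi^2/u^2)\le C(\mathbb E\xi^2/\mathbb Eu^2)^{1/2}$. Apply this bound and (22) to the second term of (9). The first term contributes $O(D/c)$ to $\mathbb Ee_{t+1}^2$. As long as $q_t$ is bounded below, we obtain

$$\mathbb E[e_{t+1}^2\mid\text{past}]\le C'(1+\|Z^t\|_N),$$

where $C'$ does not depend on $N$ or $t$.

Since $\|Z^t\|_N\le\sqrt D$, the event $e_{t+1}>D^{1/3}$ has conditional probability $O(D^{-1/6})$. Thus w.h.p. $e_t\le D^{1/3}$ and $q_t\ge1-D^{-1/6}$ for all $1\le t\le T$. Since also $\|Z^t\|_N\le e_t$, we have $\mathbb Ee_{t+1}^2\le C'(1+(\mathbb Ee_t^2)^{1/2})$. Iterating this inequality for both networks gives

$$\mathbb E\|\Delta^t\|_N^2=O(1)\qquad(\log N\le t\le T). \tag{23}$$

### C.2 Local contraction

We drop the layer index and mark the next layer by $+$. Write $\Delta=va+B$ with $v^\top B=0$. If $\theta\le1$, take $v=0$ and $a=0$. Define

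$$X^\dagger=q\Big(\mathbf 1+\frac{H\mathbf 1}{\sqrt c}\Big)u+\tilde MZ^\circ\hat V,\qquad\text{so that}\qquad X^+=X^\dagger+\tilde M\Delta\hat V .$$

By Lemma 3, $|x^\dagger_{i\mu}-u_\mu|\le o(1)(1+|u_\mu|)$. By (11), $\|\phi(X^\dagger)-Y^{\circ+}\|_N\le Pr\|\Delta\|_N$ up to a negligible error. We omit negligible errors from the displays below.

Fix $\delta_1>0$. By Lemma 2(iii), we can truncate the entries of $v$ at a level independent of $N$ to obtain $\bar v$ with $\lambda\|v-\bar v\|_N\le\delta_1/2$. Then

$$\tilde M\Delta=\lambda_N\bar va+Q,\qquad \|Q\|_N\le4\|B\|_N+\delta_1\|a\|.$$

Apply (22) entrywise, with $\xi$ taken from $\lambda_N\bar va\hat V$ and $\xi'$ from $Q\hat V$. Given $u$, the variable $(z\hat V)_\mu$ is Gaussian with second moment at most $(c/D)\|z\|^2(1+u_\mu^2/c^2)$. The terms $\xi^2$ are absorbed into $\delta_1\|a\|$ when $\|a\|$ is below a constant depending on $\delta_1,\alpha,\theta$. We obtain

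$$\Delta^+=\lambda_Nv\,a\hat V\operatorname{diag}\phi'(u)+E,$$

$$\mathbb E\big[\|E\|_N^2\mid u,\text{past}\big]\le\frac C\alpha\,(\Sigma+o(1))\,(\|B\|_N+\delta_1\|a\|)^2,$$

where $\Sigma=\sum_\mu u_\mu^{-2}$ and $C$ is absolute.

The law of $g^{-2}$ is stable with index $1/2$, so $\Sigma$ has the law of $(D/c)^2g^{-2}$. Hence $\mathbb E\Sigma^{1/4}=O(\sqrt\alpha)$. By Jensen's inequality, for $0<p\le1/2$,

$$\mathbb E\big[\|E\|_N^p\mid\text{past}\big]\le(C_0\sqrt\alpha)^p\big(\|B\|_N^p+\delta_1^p\|a\|^p\big)$$

with an absolute constant $C_0$. We choose $\alpha_0<\alpha^*$ so that $C_0\sqrt{\alpha_0}\le1/2$.

By (8), the norm $\|a\hat V\operatorname{diag}\phi'(u)\|$ is at most $\|a\|$ times a copy of $\bar S^{1/2}$, up to $o(\|a\|)$. Since $\Gamma<0$, there are small $p,\varrho>0$ such that

$$\mathbb E\big[\|\lambda_Na\hat V\operatorname{diag}\phi'(u)\|^p\mid\text{past}\big]\le(1-2\varrho)\|a\|^p .$$

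Choose $C_1$ with $(1+C_1)2^{-p}<C_1$, and then $\delta_1$ with $(1+C_1)\delta_1^p\le\varrho$. Set $F=\|a\|^p+C_1\|B\|_N^p$. The last two displays give constants $\varrho',F_0>0$ such that

$$\mathbb E[F^+\mid\text{past}]\le(1-\varrho')F\qquad\text{whenever }F\le F_0. \tag{24}$$

### C.3 Entry into the contracting region

Taking $\xi=0$ in (22) gives, with no restriction on $\Delta$,

$$\mathbb E\big[\|\Delta^+\|_N^2\mid u,\text{past}\big]\le C''(\Sigma+o(1))\|\Delta\|_N^2,$$

where $C''$ depends only on $\alpha$ and $\theta$. The variable $\Sigma$ falls below any given positive constant with probability bounded away from zero. Hence, for fixed $R$ and $\delta_2$, a layer with $\|\Delta\|_N\le R$ is followed by one with $F\le\delta_2F_0$ with probability bounded away from zero.

By (23), at least half of the layers in $[\log N,2\log N]$ satisfy $\|\Delta\|_N\le R$, except with probability $O(R^{-2})$. Since $R$ is arbitrary, w.h.p. $F\le\delta_2F_0$ at some layer no later than $2\log N+1$.

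Start from the first such layer, and stop when $F$ exceeds $F_0$. By (24) and the supermartingale maximal inequality, this happens by layer $T$ with probability at most $\delta_2+o(1)$. On the complementary event, the expectation of $F$ at layer $t$ is at most $(1-\varrho')^{t-2\log N-1}F_0$ plus a negligible term. This is negligible when $t/\log N\to\infty$. Letting $\delta_2\to0$ gives $\|\Delta^t\|_N=o(c^{-1/2})$ in probability, which proves Theorem 2. ∎
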